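\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}

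\title{Diagonalizable port-Hamiltonian systems on an interval\\ are generically exactly controllable with\\ one input per two independent travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Finite-dimensional port-Hamiltonian state space systems are generically controllable by a single input. We determine what replaces this fact for boundary controlled first-order port-Hamiltonian systems with $n$ components and $m$ inputs. The principal part is assumed to be $C^1$-diagonalizable, with any two speeds either identical or different almost everywhere. Genericity refers to the matrices in the boundary condition. Let $d\le n$ be the number of rationally independent travel times. We prove that exact controllability is generic if, and only if, $d\le 2m$. This holds for real and complex, conservative and dissipative systems. In the conservative class, the same inequality characterizes generic exponential stabilizability. For almost all systems, one input suffices for approximate controllability and strong stabilizability. For uniformly random complex conservative systems with $d=n$, the probability of exact controllability drops from $1$ to $O(1/n)$ as soon as $m<n/2$, and so does that of exponential stabilizability.

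\paragraph{Keywords} port-Hamiltonian system $\cdot$ boundary control $\cdot$ controllability $\cdot$ stabilizability $\cdot$ genericity $\cdot$ sharp threshold

\paragraph{Nomenclature}\ \\[2mm]
\begin{tabular}{lp{360pt}}
$\K$ & $\R$ or $\CC$; real systems are complexified where convenient\\
$|\cdot|$, $\ip{\cdot}{\cdot}$ & Euclidean norm; inner product, linear in the first argument\\
$X$ & $L^2((0,1),\K^n)$\\
$B^*$, $B^\top$, $B^+$ & adjoint, transpose and Moore--Penrose inverse of $B$\\
$e_j$ & the $j$-th standard basis vector\\
strip & a set $\{s\in\CC: |\Re s|\le\omega\}$\\
$c$ & a positive constant that may change from line to line
\end{tabular}

\section{Introduction}

We ask how many inputs are needed to control or stabilize a typical port-Hamiltonian system
\begin{equation}\label{eq:pH}
\partial_t x=(P\partial_\zeta+J-R)Qx\quad\text{on }(0,1),\qquad
w_\inn(t)=Sw_\out(t)+Bu(t).
\end{equation}
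Here $P=P^*\in\K^{n\times n}$ is invertible, and $J=-J^*$, $R=R^*\ge0$ and $Q=Q^*>0$ may depend on $\zeta$. The vectors $w_\inn,w_\out\in\K^n$ are the amplitudes of the waves entering and leaving the interval. The contraction $S\in\K^{n\times n}$ describes the boundary interconnection, and $B\in\K^{n\times m}$. This is the class of \cite{JZ}, written in scattering variables. It contains strings, Timoshenko beams and networks of transmission lines. Two lines of research lead to our question.

The first concerns genericity. Lee and Markus \cite{LM} and Wonham \cite{Wo} showed that controllability of $\dot x=Ax+Bu$ is generic for every number of inputs. Kirchhoff \cite{Ki} proved the same for conservative port-Hamiltonian systems. Ilchmann, Kirchhoff and Schaller \cite{IKS}, whose article is our starting point, treated port-Hamiltonian descriptor systems. They characterized generic controllability and stabilizability by inequalities between the dimensions; for square systems one input is again enough. Delay-differential equations were studied by Hinrichsen and Oeljeklaus \cite{HO}. The closest precedent for our threshold is due to Lee and Olbrot \cite{LO}: the algebraic property of reachability over a polynomial ring in $d$ variables is generic precisely for $d<m$.

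The second line concerns individual systems \eqref{eq:pH}. Jacob and Kaiser \cite{JK} proved exact controllability for $R=0$ and full boundary control, that is $m=n$, and pointed out that it may fail with fewer inputs. The classical criterion for exponential stability \cite{VZLM} requires the dissipation to dominate the whole trace at one end. Similarly, in one-sided control of hyperbolic systems every wave entering at one end is actuated; see \cite{CN} and the survey \cite{HuO}. For general boundary conditions there are frequency domain tests. Trostorff and Waurick \cite{TW} gave one for exponential stability. Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS} gave tests for approximate and for $L^1$-exact controllability when the lower order terms are diagonal. To our knowledge, it has not been determined for which $m$ a typical system passes such tests.

We answer this question under the diagonalizability assumption (A) below. Let $\tau_1,\dots,\tau_n$ be the times that the $n$ waves need to cross the interval, and put
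\[
d:=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\tau_1,\dots,\tau_n\}.
\]
Fix the differential equation and let $(S,B)$ vary. Then \eqref{eq:pH} is
\begin{center}
\begin{tabular}{lll}
almost always approximately controllable & for all & $m\ge1$,\\
generically null controllable & if, and only if, & $d\le2m$,\\
generically exactly controllable & if, and only if, & $d\le2m$,\\
almost always strongly stabilizable & for all & $m\ge1$,\\
generically exponentially stabilizable (conservative class) & if, and only if, & $d\le2m$.
\end{tabular}
\end{center}
Almost every constant $Q$ has $d=n$, so the critical number of inputs is typically $\lceil n/2\rceil$. It does not depend on $J$, on $R$, or on how many waves travel in each direction.

For $d>2m$, both exact controllability and its failure occur on open sets. We show that failure prevails in high dimensions. A uniformly random complex conservative system with $d=n>2m$ is, with probability $1-O(1/n)$, not even open-loop stabilizable in the $L^2$ sense. This holds already for $n=2m+1$.

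The threshold has a simple explanation. At high frequencies, the phase shifts of the waves fill a torus of dimension $d$. In a conservative system, resonance is one real condition on these phases, and invisibility of the resonant wave from the inputs is $2m$ further conditions. Hence invisible waves can persist under perturbation only if $d\ge2m+1$.

Section~\ref{sec:concepts} fixes the setting and proves the frequency domain criteria that we need. These are of a known type; the new results concern the size of the sets which they define. Section~\ref{sec:sets} contains the three ingredients for this: a dimension count, a robust obstruction built from cube roots of unity, and a second moment estimate. The main theorems follow in Sections~\ref{sec:contr} and~\ref{sec:stab}, and Section~\ref{sec:outlook} lists what remains open.

\section{Controllability, stabilizability, and genericity}\label{sec:concepts}

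\subsection{Port-Hamiltonian system classes}

Throughout, $n,m\ge1$, the functions $J,R$ are continuous on $[0,1]$, $Q$ is $C^1$, and we assume:
\begin{itemize}
\item[(A)] There is $V\in C^1([0,1],\K^{n\times n})$ with $VV^*=Q$ and $V^*PV=\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. Each difference $\lambda_i-\lambda_j$ vanishes either identically or only on a null set.
\end{itemize}
The $\lambda_j$ are the eigenvalues of $PQ$; they are real and never zero. Assumption (A) holds if $Q$ is constant, if $Q$ is real analytic (by Rellich's theorem), or if all eigenvalues of $PQ(\zeta)$ are simple for every $\zeta$. We put
\[
\tau_j:=\int_0^1\frac{\mathrm d\zeta}{|\lambda_j(\zeta)|},\qquad \tau:=\diag(\tau_1,\dots,\tau_n),\qquad
\Omega:=\overline{\{e^{i\omega\tau}:\omega\in\R\}}.
\]
By Kronecker's theorem, $\Omega$ is a $d$-dimensional torus of diagonal unitary matrices. Each of its points is a limit of $e^{i\omega_k\tau}$ with $\omega_k\to\infty$.

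In the variable $w=V^*x$ the energy is $\frac12\norm{w}_X^2$, and the differential equation reads
\[
\partial_tw=\mathcal Aw:=\Lambda w'+Nw,\qquad N:=V^*PV'+V^*(J-R)V.
\]
The $j$-th entry of $w_\inn$ is the value of $|\lambda_j|^{1/2}w_j$ at $\zeta=1$ if $\lambda_j>0$, and at $\zeta=0$ if $\lambda_j<0$. The $j$-th entry of $w_\out$ is its value at the other end. With $\mathcal L\phi:=-(\Lambda\phi)'+N^*\phi$, integration by parts gives, for $w,\phi\in H^1$,
\begin{align}
\ip{\mathcal Aw}{\phi}-\ip{w}{\mathcal L\phi}&=\ip{w_\inn}{\phi_\inn}-\ip{w_\out}{\phi_\out},\label{eq:green}\\
2\Re\ip{\mathcal Aw}{w}&=|w_\inn|^2-|w_\out|^2-2\ip{RVw}{Vw},\label{eq:energy}\\
2\Re\ip{\mathcal L\phi}{\phi}&=|\phi_\out|^2-|\phi_\inn|^2-2\ip{RV\phi}{V\phi}.\label{eq:energy2}
\end{align}
An $n$-dimensional space of traces on which $|w_\inn|\le|w_\out|$ is the graph of a contraction. So \eqref{eq:pH} covers every set of $n$ independent linear boundary conditions that supplies no energy when $u=0$. In analogy with \cite{IKS}, the conservative, semi-dissipative and dissipative reference sets in $\K^{n\times n}\times\K^{n\times m}$ are
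\[
\Sigma^H:=\{(S,B):S^*S=I\},\quad \Sigma^{sdH}:=\{(S,B):\norm S\le1\},\quad \Sigma^{dH}:=\{(S,B):\norm S<1\}.
\]
\emph{Whenever the reference set is $\Sigma^H$, we assume $R=0$.} For the other two sets, $R\ge0$ is arbitrary.

\begin{Lemma}[{cf.\ \cite[Ch.~13]{JZ}}]\label{lem:wp}
Let $S\in\K^{n\times n}$. The restriction $A$ of $\mathcal A$ to $\{w\in H^1:w_\inn=Sw_\out\}$ has compact resolvent and generates a $C_0$-semigroup $T$. Its adjoint is $\mathcal L$ on $\{\phi\in H^1:\phi_\out=S^*\phi_\inn\}$. There is $\omega_0\ge0$ with $\norm{T(t)}\le ce^{\omega_0|t|}$ and
\begin{equation}\label{eq:adm}
\int_t^{t+1}|(T(r)g)_\out|^2+|(T^*(r)f)_\inn|^2\,\mathrm dr\le ce^{2\omega_0|t|}\big(\norm g^2+\norm f^2\big)
\end{equation}
for $t\ge0$, $g\in\dom A$ and $f\in\dom A^*$. If $S$ is invertible, then $T$ is a group, the estimates hold for all $t\in\R$, and $\omega_0$ can be chosen locally uniformly in $S$.
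\end{Lemma}

\begin{proof}
The adjoint is read off from \eqref{eq:green}, and $H^1$ embeds compactly in $X$. Multiply each $w_j$ by a smooth positive function that equals $1$ at its incoming end and $\kappa>2\norm S$ at its outgoing end. This changes $N$ and replaces $S$ by $S/\kappa$. In the new variables, integration by parts gives
\[
2\Re\ip{Aw}{w}\le c\norm w^2-\tfrac34|w_\out|^2,\qquad 2\Re\ip{A^*\phi}{\phi}\le c\norm\phi^2-\tfrac34|\phi_\inn|^2 .
\]
The Lumer--Phillips theorem and integration in time give the claims for $t\ge0$. Time reversal replaces $(\Lambda,N,S)$ by $(-\Lambda,-N,S^{-1})$, to which the same argument applies.
\end{proof}

By \eqref{eq:adm} and duality, each $w^0\in X$ and $u\in L^2_{\rm loc}$ give a unique mild solution $w(t)=T(t)w^0+\Phi_tu$. The operator $\Phi_t:L^2((0,t),\K^m)\to X$ is bounded, and for $\phi\in\dom A^*$ we have
\begin{equation}\label{eq:weak}
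(\Phi_t^*\phi)(r)=B^*(T^*(t-r)\phi)_\inn,\qquad
\tfrac{\mathrm d}{\mathrm dt}\ip{w}{\phi}=\ip{w}{A^*\phi}+\ip{u}{B^*\phi_\inn}.
\end{equation}

\subsection{Controllability and stabilizability}

\begin{Definition}
The system \eqref{eq:pH} is called
\begin{itemize}
\item \emph{approximately controllable} if $\bigcup_{t>0}\im\Phi_t$ is dense in $X$;
\item \emph{null controllable} if $\im T(t)\subseteq\im\Phi_t$ for some $t>0$;
\item \emph{exactly controllable} if $\im\Phi_t=X$ for some $t>0$;
\item \emph{strongly} (\emph{exponentially}) \emph{stabilizable} if some feedback $u=Fw_\out$, $F\in\K^{m\times n}$, yields a strongly (exponentially) stable semigroup;
\item \emph{optimizable} if for each $w^0\in X$ there is $u\in L^2((0,\infty),\K^m)$ with $w\in L^2((0,\infty),X)$.
\end{itemize}
We write $\mathcal S_{\text{property}}$ for the set of pairs $(S,B)$ for which \eqref{eq:pH} has the named property.
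\end{Definition}

Null controllability and exponential stabilizability each imply optimizability. We prove stabilizability by static feedback, and disprove it by excluding optimizability. The results therefore do not depend on the restriction to static feedback.

For $s\in\CC$ and $q\in\CC^n$, let $\phi_{s,q}=|\Lambda|^{-1/2}\Psi(\cdot,s)q$ be the general solution of $\mathcal L\phi=s\phi$, normalized by $\Psi(0,s)=I$. Write its traces as $M_\inn(s)q$ and $M_\out(s)q$. Every entry of $q$ occurs among these traces, so
\begin{equation}\label{eq:q}
|q|^2\le|M_\inn(s)q|^2+|M_\out(s)q|^2 .
\end{equation}
Put $Z(s):=M_\out(s)M_\inn(s)^{-1}$ where the inverse exists. The next lemma is the usual high frequency decoupling of waves with different speeds, cf.\ \cite{NRL}.

\begin{Lemma}\label{lem:asym}\
\begin{enumerate}
\item[(a)] $\Psi$ is entire in $s$, and $\norm{\Psi(\zeta,s)^{\pm1}}\le ce^{c|\Re s|}$.
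\item[(b)] There is an invertible $D\in\K^{n\times n}$ such that, uniformly in each strip as $|\Im s|\to\infty$,
\[
M_\inn(s)^{-1}=O(1),\qquad Z(s)=De^{s\tau}+o(1).
\]
\item[(c)] For $\omega\in\R$ we have $|M_\inn(i\omega)q|\le|M_\out(i\omega)q|$. If $R=0$, then equality holds, $Z(i\omega)$ exists, and $Z(i\omega)$ and $D$ are unitary.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $\Psi'=(-s\Lambda^{-1}+N_1)\Psi$ with a continuous $N_1$ independent of $s$. Since $\Lambda$ is Hermitian, Gronwall's lemma for $|\Psi q|^2$ gives (a).

For (b), put $\Theta(\zeta)=\int_0^\zeta\Lambda^{-1}$. Then $Y=e^{s\Theta}\Psi$ solves $Y'=N_sY$, where $N_s=e^{s\Theta}N_1e^{-s\Theta}$ is bounded on strips. Let $N^\flat$ arise from $N_1$ by deleting the entries $(i,j)$ with $\lambda_i\not\equiv\lambda_j$. For those entries, $\Theta_{ii}-\Theta_{jj}$ has nonzero derivative on an open set of full measure. On compact subintervals of this set we substitute and apply the Riemann--Lebesgue lemma. This gives $E_s(\zeta):=\int_0^\zeta(N_s-N^\flat)\to0$, and the convergence is uniform by equicontinuity in $(\zeta,\Re s)$. Now
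\[
Y(\zeta)=I+\int_0^\zeta N^\flat Y+E_s(\zeta)Y(\zeta)-\int_0^\zeta E_sN_sY ,
\]
so Gronwall's lemma gives $Y\to G$, where $G'=N^\flat G$ and $G(0)=I$. The matrix $G(1)$ is invertible, commutes with $\tau$, and splits as $G_+\oplus G_-$ according to the signs of the $\lambda_j$. Hence
\[
M_\inn(s)=e^{-s\tau_+}G_+\oplus I+o(1),\qquad M_\out(s)=I\oplus e^{s\tau_-}G_-+o(1).
\]
This proves (b) with $D=G_+^{-1}\oplus G_-$. Part (c) follows from \eqref{eq:energy2}, \eqref{eq:q} and (b).
\end{proof}

Define
\[
M_0(s):=M_\out(s)-S^*M_\inn(s),\qquad M(s):=\begin{bmatrix}M_0(s)\\ B^*M_\inn(s)\end{bmatrix}.
\]
As for descriptor systems, there is one rank condition at finite frequencies and one at infinity:
\begin{itemize}
\item[(F)] $M(s)$ is injective for all $s\in\CC$.
\item[(I)] There are no $\sigma\in\R$, $z\in\Omega$ and $v\in\CC^n\setminus\{0\}$ with
\begin{equation}\label{eq:dark}
De^{\sigma\tau}zv=S^*v,\qquad B^*v=0 .
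\end{equation}
\end{itemize}
By Lemma~\ref{lem:asym} and compactness, $M$ is uniformly bounded below on the strip $|\Re s|\le\omega$ if, and only if, (F) holds in this strip and (I) holds for $|\sigma|\le\omega$. Moreover, \eqref{eq:dark} implies
\begin{equation}\label{eq:sigma}
|e^{\sigma\tau}v|=|D^{-1}S^*v| .
\end{equation}
For invertible $S$, this confines $\sigma$ to a bounded interval, locally uniformly in $S$. On $\Sigma^H$ it forces $\sigma=0$.

The following criteria are close to those of \cite{CFMS,TW}. We prove them because we need the state space $L^2$ and non-diagonal $N$. The link between exact controllability and the corona theorem goes back to Fuhrmann, and is used for difference equations in \cite{FC}.

\begin{Proposition}\label{prop:crit}\
\begin{enumerate}
\item[(a)] If $S$ is invertible and {\rm(F)} holds, then \eqref{eq:pH} is approximately controllable.
\item[(b)] If $S$ is invertible and {\rm(F)} and {\rm(I)} hold, then \eqref{eq:pH} is exactly controllable.
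\item[(c)] If {\rm(I)} fails, then \eqref{eq:pH} is not null controllable. If it fails with $\sigma=0$, then \eqref{eq:pH} is not optimizable.
\item[(d)] Let $(S,B)\in\Sigma^H$. The feedback $u=-B^+Sw_\out$ is strongly stabilizing under {\rm(F)}, and exponentially stabilizing under {\rm(F)} and {\rm(I)}.
\item[(e)] If $\norm S<1$, then $T$ is exponentially stable.
\end{enumerate}
\end{Proposition}

\begin{proof}
For $f\in X$, let $p(s)$ be the solution of $(s-\mathcal L)p=f$ that vanishes at $\zeta=0$. By variation of constants it is entire in $s$, and $\norm{p(s)}_\infty\le ce^{c|\Re s|}\norm f$. The spectrum of $A^*$ is the zero set of $\det M_0$. Outside this set,
\begin{equation}\label{eq:res}
\rho(s):=(s-A^*)^{-1}f=p(s)+\phi_{s,q(s)},\qquad M_0(s)q(s)=S^*p(s)_\inn-p(s)_\out .
\end{equation}

\noindent(a)\quad The space $\mathcal N=(\bigcup_t\im\Phi_t)^\perp$ is invariant under $T^*(t)$ for $t\ge0$, and the part of $A^*$ in $\mathcal N$ has compact resolvent. By \eqref{eq:weak}, an eigenvector $\phi\in\mathcal N$ would satisfy $B^*\phi_\inn=0$, contrary to (F). So this part has empty spectrum. For $f\in\mathcal N$ and $g\in X$, the function $\ip{\rho(s)}{g}$ therefore extends to an entire function.

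By \eqref{eq:res} it is a quotient of entire functions of exponential type, and hence of exponential type by Lindel\"of's theorem. Since $T$ is a group, it is bounded outside a strip and tends to zero as $|\Re s|\to\infty$. By the theorems of Phragm\'en--Lindel\"of and Liouville it vanishes. Thus $f=0$.

\medskip\noindent(b)\quad The matrix corona theorem \cite{Fu} states that a bounded holomorphic matrix function on the disc which is uniformly bounded below has a bounded holomorphic left inverse. Fix $\omega>\omega_0$. By conformal equivalence, $M$ has such a left inverse $[Y_0,Y_1]$ on $|\Re s|<\omega+1$.

Let $f\in\dom A^*$, and put $y(t)=B^*(T^*(t)f)_\inn$ and $\hat y(s)=B^*\rho(s)_\inn$. By \eqref{eq:res}, $M(s)q(s)$ differs from $(0,\hat y(s))$ by an entire function that is bounded on strips. Consequently
\[
\rho(s)=h(s)+\phi_{s,Y_1(s)\hat y(s)}\qquad(\Re s=\pm\omega),
\]
where $h$ is bounded and holomorphic on $|\Re s|<\omega+1$. On these two lines, $\rho(s)=\pm\int_{\pm t>0}e^{-st}T^*(t)f\,\mathrm dt$. Therefore, as $\delta\downarrow0$,
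\begin{equation}\label{eq:gauss}
\frac1{2\pi i}\Big(\int_{\Re s=\omega}-\int_{\Re s=-\omega}\Big)e^{\delta s^2}\rho(s)\,\mathrm ds
=\frac1{\sqrt{4\pi\delta}}\int_\R e^{-t^2/(4\delta)}T^*(t)f\,\mathrm dt\longrightarrow f .
\end{equation}
The term $h$ contributes nothing, by Cauchy's theorem.

For $g\in\dom A$ and $w(s)=(\bar s-A)^{-1}g$, formula \eqref{eq:green} gives $\ip{g}{\phi_{s,q}}=\ip{w(s)_\out}{M_0(s)q}$. By Plancherel's theorem and \eqref{eq:adm}, the $L^2$ norm of $w(s)_\out$ on the two lines is at most $c\norm g$. Also $M_0Y_1$ is bounded there. Testing \eqref{eq:gauss} with $g$, and using Cauchy--Schwarz and Plancherel's theorem for $\hat y$, we obtain
\[
\norm f^2\le c\int_\R e^{-2\omega|t|}|y(t)|^2\,\mathrm dt .
\]
By \eqref{eq:adm}, the part $|t|>t_0$ of the right side is at most $\frac12\norm f^2$ for some $t_0$ independent of $f$. Thus $\norm f^2\le c\int_{-t_0}^{t_0}|y|^2$. Replacing $f$ by $T^*(t_0)f$ gives $\norm f\le c\norm{\Phi_{2t_0}^*f}$, so $\Phi_{2t_0}$ is onto.

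\medskip\noindent(c)\quad Let \eqref{eq:dark} hold. Choose $s_k=\sigma+i\omega_k$ with $\omega_k\to\infty$ and $e^{i\omega_k\tau}\to z$, and put $q_k=M_\inn(s_k)^{-1}v$. The traces of $\phi_{s_k,q_k}$ are $v$ and $S^*v+o(1)$. By Lemma~\ref{lem:asym}(a) there are $a_k,b_k\to0$ such that
\[
\phi_k:=|\Lambda|^{-1/2}\Psi(\cdot,s_k)\big(q_k+(1-\zeta)a_k+\zeta b_k\big)
\]
has traces exactly $v$ and $S^*v$. Then $\phi_k\in\dom A^*$, the norms $\norm{\phi_k}$ are bounded above and away from zero, and $\varepsilon_k:=(A^*-s_k)\phi_k\to0$. For any solution with $w(0)=\phi_k$, the function $y=\ip{w}{\phi_k}$ satisfies, by \eqref{eq:weak},
\[
\dot y=\bar s_ky+\ip{w}{\varepsilon_k},\qquad y(0)=\norm{\phi_k}^2 .
\]
Suppose the system is null controllable in time $t$. The open mapping theorem provides such solutions with $w(t)=0$ and $\sup_{[0,t]}\norm w\le c$. Then $y(0)\le c\norm{\varepsilon_k}$, a contradiction.

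Suppose it is optimizable and $\sigma=0$. The open mapping theorem now provides solutions with $\norm w_{L^2((0,\infty),X)}\le c$. Integrating $\frac{\mathrm d}{\mathrm dt}|y|^2=2\Re(\bar y\ip{w}{\varepsilon_k})$ over $(0,\infty)$ gives $y(0)^2\le c\norm{\varepsilon_k}$, again a contradiction.

\medskip\noindent(d)\quad The feedback replaces $S$ by $\Pi S$, where $\Pi$ is the orthogonal projector onto $\ker B^*$. The closed loop is a contraction semigroup by \eqref{eq:energy}. Its matrix $M_0$ is $M_0^\Pi=M_\out-S^*\Pi M_\inn$. With $v=M_\inn(i\omega)q$, Lemma~\ref{lem:asym}(c) gives $|M_0^\Pi(i\omega)q|\ge|v|-|\Pi v|$. So if $M_0^\Pi(i\omega_k)q_k\to0$ with $|q_k|=1$, then $(I-\Pi)v_k\to0$, and hence $M(i\omega_k)q_k\to0$.

Under (F), constant sequences show that the closed loop has no imaginary spectrum. It is then strongly stable by the Arendt--Batty--Lyubich--V\~u theorem \cite[Ch.~V]{EN}. Under (F) and (I), the inverse of $M_0^\Pi$ is bounded on $i\R$. By \eqref{eq:res} so is the resolvent, and the Gearhart--Pr\"uss theorem \cite[Ch.~V]{EN} gives exponential stability.

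\medskip\noindent(e)\quad Lemma~\ref{lem:asym}(c) and \eqref{eq:q} give $|M_0(i\omega)q|\ge(1-\norm S)|q|/\sqrt2$. Now conclude as in (d).
\end{proof}

\subsection{Genericity}

Condition (F) is transcendental, so the Zariski topology used in \cite{IKS} is not suited to it. We combine topology and measure instead. The sets $\Sigma^{sdH}$ and $\Sigma^{dH}$ carry Lebesgue measure, and $\Sigma^H$ carries the product of Haar and Lebesgue measure.

\begin{Definition}
A set is \emph{generic} in a reference set $\Sigma$ if it contains a relatively open subset of $\Sigma$ whose complement in $\Sigma$ is null. It is \emph{weakly generic} if it contains a countable intersection of generic sets.
\end{Definition}

Weakly generic sets are both residual and conull. The set $\{(S,B)\in\Sigma^{dH}:\det S\ne0\}$ is generic in $\Sigma^{dH}$ and in $\Sigma^{sdH}$.

We say that a set has \emph{dimension at most $p$} if it is covered by countably many $C^1$ images of manifolds of real dimension at most $p$. A real analytic set is a countable union of analytic submanifolds. We use two consequences of this. A proper analytic subset of a connected $p$-dimensional analytic manifold has dimension at most $p-1$. An analytic subset of $\mathcal X\times\mathcal Y$ whose fibres over $\mathcal X$ have dimension at most $p$ has dimension at most $\dim\mathcal X+p$.

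\section{Generic sets}\label{sec:sets}

We now determine the size of the sets on which (F) and (I) hold.

\begin{Proposition}\label{prop:sets}
Let $\Sigma$ be any of the three reference sets.
\begin{enumerate}
\item[(a)] Among the pairs with invertible $S$, those satisfying {\rm(I)} form an open set. So do those satisfying both {\rm(F)} and {\rm(I)}.
\item[(b)] {\rm(F)} holds on a weakly generic subset of $\Sigma$.
\item[(c)] If $d\le2m$, then {\rm(I)} holds almost everywhere in $\Sigma$.
\item[(d)] If $d>2m$, then {\rm(I)} fails on a non-empty open subset of $\Sigma$.
\item[(e)] For all $d$ and $m$, some pair in $\Sigma$ with invertible $S$ satisfies {\rm(F)} and {\rm(I)}.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a)\quad The first claim follows from \eqref{eq:sigma} by compactness. By Lemma~\ref{lem:wp} and \eqref{eq:sigma}, all violations of (F) or (I) near a given pair lie in one fixed strip. There the two conditions together say that $M$ is uniformly bounded below. This is an open condition, because $M_\inn$ is bounded on the strip.

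\medskip\noindent(b) and (c)\quad For $\Sigma^H$ put $\epsilon=0$. Otherwise put $\epsilon=1$ and enlarge $\Sigma$ to $\K^{n\times n}\times\K^{n\times m}$.

\smallskip\noindent\textsc{Step 1:} \emph{The conditions imposed by one wave.}
For a point $[v:y]$ of the projective space $\CC P^{2n-1}$ with $v\ne0$, let
\[
\Sigma_{[v:y]}=\{(S,B)\in\Sigma: S^*v=y,\ B^*v=0\}.
\]
We consider only points for which this set is non-empty. If $\K=\R$, call the point \emph{real} if $v$ can be scaled to be real; then $y$ is real as well. Otherwise $\Re v$ and $\Im v$ are linearly independent. The codimension of $\Sigma_{[v:y]}$ in $\Sigma$ is as follows:
\begin{center}
\begin{tabular}{l|cc}
&$\epsilon=1$&$\epsilon=0$\\\hline
$\K=\CC$&$2n+2m$&$2n-1+2m$\\
$\K=\R$, non-real point&$2n+2m$&$2n-3+2m$\\
$\K=\R$, real point&$n+m$&$n-1+m$
\end{tabular}
\end{center}
For $\epsilon=1$ this counts independent linear equations. For $\epsilon=0$, the matrix $S^*$ ranges over a coset of $U(n-1)$, $O(n-2)$ or $O(n-1)$, respectively. In each case the points form a manifold over which the sets $\Sigma_{[v:y]}$ form a smooth fibre bundle. Hence, if a set of points has dimension less than the relevant entry, the union of its $\Sigma_{[v:y]}$ has dimension less than $\dim\Sigma$ and is null. We call such a set of points \emph{negligible}.

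\smallskip\noindent\textsc{Step 2:} \emph{Analytic families.}
Let $\mathcal X$ be an analytic manifold with $\dim\mathcal X\le2m+\epsilon$. Let $\mathcal Z:\mathcal X\to\CC^{n\times n}$ be real analytic, with unitary values if $\epsilon=0$. If $\K=\R$, assume also that
\begin{equation}\label{eq:realpts}
\text{the real points among the $[v:\mathcal Z(\xi)v]$ form a set of dimension at most $n-1+\epsilon$.}
\end{equation}
We claim that, for almost all $(S,B)$, the equations $S^*v=\mathcal Z(\xi)v$, $B^*v=0$ have no solution with $v\ne0$.

The points $[v:\mathcal Z(\xi)v]$ form a set of dimension at most $2n-2+2m+\epsilon$. This is negligible for $\K=\CC$. For $\K=\R$ and $\epsilon=1$ it settles the non-real points. Real points are negligible by \eqref{eq:realpts}, since $m\ge1$.

There remain the non-real points for $\K=\R$ and $\epsilon=0$. If $\mathcal Z(\xi)$ is real, then $\Re v$ or $\Im v$ is a nonzero real solution, and this case is already covered. On the open set where $\mathcal Z(\xi)$ is not real, unitarity gives $\mathcal Z(\xi)^\top\mathcal Z(\xi)\ne I$. Since $S$ is orthogonal,
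\[
v^\top\big(\mathcal Z(\xi)^\top\mathcal Z(\xi)-I\big)v=0 .
\]
For fixed $\xi$ this is a complex quadric of real dimension at most $2n-4$. So these points form a set of dimension at most $2n-4+2m$, which is negligible.

\smallskip\noindent\textsc{Step 3:} \emph{Proof of (c).}
Apply Step~2 to $\mathcal Z=De^{\sigma\tau}z$. Take $\mathcal X=\R\times\Omega$ if $\epsilon=1$, and $\mathcal X=\{0\}\times\Omega$ if $\epsilon=0$, which suffices by \eqref{eq:sigma}. Then $\dim\mathcal X=d+\epsilon\le2m+\epsilon$. If $\K=\R$ and both $v$ and $De^{\sigma\tau}zv$ are real, then $zv$ arises from $v$ by changes of sign. This gives \eqref{eq:realpts}.

\smallskip\noindent\textsc{Step 4:} \emph{Proof of (b).}
If $M(s)q=0$ with $q\ne0$, then $v=M_\inn(s)q\ne0$ by \eqref{eq:q}. For $\epsilon=0$ the number $s$ is imaginary, by \eqref{eq:energy2}, and we take $\mathcal X=i\R$. For $\epsilon=1$ we take $\mathcal X=\{s:\det M_\inn(s)\ne0\}$, the complement of a discrete set. Each omitted $s$ contributes the points $[M_\inn(s)q:M_\out(s)q]$. These lie in a projective subspace of real dimension $2n-2$ whose real points have dimension at most $n-1$, so they are negligible.

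In both cases $\mathcal X$ is connected and has dimension $1+\epsilon$. We apply Step~2 to $\mathcal Z=Z$. For $\K=\R$, the vector $Z(i\omega)e_1=e^{i\omega\tau_1}De_1+o(1)$ is not always real. Thus $\Im Z(s)v=0$ defines a proper analytic subset of $\mathcal X\times\R P^{n-1}$, and \eqref{eq:realpts} follows. So (F) holds almost everywhere. Finally, (F) is the conjunction over $k\in\mathbb N$ of the open conditions that $M(s)$ be injective for $|s|\le k$.

\medskip\noindent(d)\quad Put $\ell=2m+1$, and renumber so that $\tau_1,\dots,\tau_\ell$ are rationally independent. Then $\Omega$ projects onto the full torus in the first $\ell$ coordinates. So there is a linear map $\theta\mapsto\tilde\theta$ from $\R^\ell$ to the real diagonal matrices with $\tilde\theta_{jj}=\theta_j$ for $j\le\ell$ and $e^{i\tilde\theta}\in\Omega$. With $U=D^{-1}S^*$ and the normalization $v_1=1$, consider
\begin{equation}\label{eq:ift}
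e^{\sigma\tau+i\tilde\theta}v-Uv=0,\qquad B^*v=0 .
\end{equation}
These are $2n+2m$ real equations in $1+\ell+(2n-2)=2n+2m$ real unknowns $(\sigma,\theta,v)$. We construct a nondegenerate solution.

Let $\eta=e^{2\pi i/3}$. Let $C_\ell$ be the cyclic shift, $(C_\ell v)_j=v_{j+1}$ with indices modulo $\ell$. Put
\[
v^0=(1,\eta,\bar\eta,\dots,\eta,\bar\eta,0,\dots,0)^\top
\]
with $m$ pairs $\eta,\bar\eta$, and choose $\theta^0$ with $e^{i\theta^0_j}v^0_j=v^0_{j+1}$ for $j$ modulo $\ell$. Choose signs $E_j=\pm1$ with $E_j\ne\exp(i\tilde\theta^0_{jj})$ for $j>\ell$. Define real matrices $U_0$, $B_0$ by
\[
U_0=e^{\sigma_0\tau}\big(C_\ell\oplus\diag(E_j)\big),\qquad (B_0^*v)_r=v_1+v_{2r}+v_{2r+1}\quad(1\le r\le m).
\]
Take $\sigma_0=0$ for $\Sigma^H$. Otherwise take $\sigma_0$ so negative that $\norm{De^{\sigma_0\tau}}<1$. Then $S_0=(DU_0)^*$ gives $(S_0,B_0)\in\Sigma$. Since $1+\eta+\bar\eta=0$, the triple $(\sigma_0,\theta^0,v^0)$ solves \eqref{eq:ift}.

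Let $(\dot\sigma,\dot\theta,\dot v)$ lie in the kernel of the linearization. The choice of $E_j$ gives $\dot v_j=0$ for $j>\ell$. For $j\le\ell$ write $\dot v_j=v^0_j\xi_j$, so that $\xi_1=0$. The remaining equations are
\[
\tau_j\dot\sigma+i\dot\theta_j=\xi_{j+1}-\xi_j\quad(j\bmod\ell),\qquad \eta\xi_{2r}+\bar\eta\xi_{2r+1}=0\quad(1\le r\le m).
\]
Summing the real parts of the first group gives $\dot\sigma=0$. Then $\Re\xi_j=\Re\xi_1=0$ for all $j$. As $\eta$ and $\bar\eta$ are linearly independent over $\R$, the second group gives $\xi=0$, and so $\dot\theta=0$. By the implicit function theorem, \eqref{eq:ift} is solvable for all $(S,B)$ near $(S_0,B_0)$.

\medskip\noindent(e)\quad With $\sigma_0$ as in (d), take $S^*=De^{\sigma_0\tau}C_n$ and $B=[e_1,0]$. Then \eqref{eq:dark} gives $v_1=0$ and successively $v_2=\dots=v_n=0$. So (I) holds at this pair, and by (a) in a neighbourhood. By (b), the neighbourhood contains a pair in $\Sigma$ satisfying (F).
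\end{proof}

Parts (d) and (e) show that two open regions coexist when $d>2m$. To compare their measures we need a crude estimate for polynomials on the unitary group.

\begin{Lemma}\label{lem:small}
Let $W$ be Haar distributed on $U(N)$. Let $f$ be a polynomial of degree at most $N$ in the real and imaginary parts of its entries. Then, for $0<t<1$,
\[
\PP\big(|f(W)|<t^{2N^2}\max\nolimits_{U(N)}|f|\big)\le2N^2e^Nt .
\]
\end{Lemma}

\begin{proof}
A trigonometric polynomial $g$ of degree at most $N$ has $|g(\theta)|=c\prod_j|e^{i\theta}-z_j|$ with at most $2N$ factors. Each factor lies between $(1+|z_j|)|\sin\frac12(\theta-\arg z_j)|$ and $1+|z_j|$. For uniform $\theta$, this sine has modulus less than $t$ with probability at most $t$. Hence $|g(\theta)|\ge t^{2N}|g(0)|$ outside a set of probability $2Nt$. For $N$ variables and degree at most $N$ in each, we apply this to one variable at a time. We obtain $|g(\theta)|\ge t^{2N^2}|g(0)|$ outside a set of probability $2N^2t$.

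Let $W_0$ maximize $|f|$. By Weyl's integration formula, $W$ has the law of $W_0W_1\diag(e^{i\theta_j})W_1^*$ with $W_1$ Haar distributed and independent of $\theta$. The density of $\theta$ with respect to the uniform law is a squared Vandermonde modulus divided by $N!$. By Hadamard's inequality it is at most $N^N/N!\le e^N$. Now condition on $W_1$.
\end{proof}

The next proposition concerns a system of real quadratic equations that, for odd $n$, has exactly as many equations as unknowns. It resembles Vinzant's question \cite{Vi} on phase retrieval at the critical number of measurements, where an open set of failure was found by Li \cite{Li}. We use the second moment method, which Subag \cite{Su} applied to Gaussian polynomial systems.

\begin{Proposition}\label{prop:random}
Let $k=\lfloor n/2\rfloor+1$, and let $U_1,U_2:\CC^k\to\CC^n$ be independent, uniformly distributed isometries. With probability at least $1-c/n$, where $c$ is absolute, there is $h\ne0$ with
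\begin{equation}\label{eq:moduli}
|(U_1h)_j|=|(U_2h)_j|\qquad(1\le j\le n).
\end{equation}
\end{Proposition}

\begin{proof}
We may assume that $n$ is large. Put
\[
N=n-1,\qquad\nu=N/2,\qquad\beta=e^{-5n^3},\qquad \ell=\lceil2\sqrt n/\beta^2\rceil,\qquad \mu(a)=(|a_1|^2,\dots,|a_N|^2).
\]
Then $k-1\in\{\nu,\nu+\frac12\}$. Since $|U_1h|=|U_2h|$, condition \eqref{eq:moduli} means $\mu(U_1h)=\mu(U_2h)$.

Divide $[0,1)^N$ into $\ell^N$ cubes $\Delta$ of side $1/\ell$. Let $p_\Delta$ be the probability that $\mu(a)\in\Delta$ for a uniform unit vector $a\in\CC^n$, and discard the cubes with $p_\Delta=0$. The functions $f_\Delta=p_\Delta^{-1/2}\mathbf 1_\Delta\circ\mu$ are orthonormal in $L^2(\CC P^{n-1})$. Define
\[
\kappa(a,b)=\sum_\Delta f_\Delta(a)f_\Delta(b),\qquad \Xi=\int\kappa(U_1h,U_2h)\,\mathrm dh ,
\]
where $\mathrm dh$ is the uniform probability on the unit sphere of $\CC^k$. Thus $\Xi$ is a weighted volume of approximate solutions. For almost every $a$, the mean of $\kappa(a,\cdot)$ is $1$, so $\E\,\Xi=1$.

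\smallskip\noindent\textsc{Step 1:} \emph{The two-point function.}
Let $T_r$ be the operator on $L^2(\CC P^{n-1})$ that averages over the unit vectors $a'$ with $|\ip{a}{a'}|^2=r$. For independent uniform $h,h'$, the overlap $r=|\ip{h}{h'}|^2$ has density $(k-1)(1-r)^{k-2}$. Isometries preserve this overlap, so
\begin{equation}\label{eq:second}
\E\,\Xi^2=\int_0^1(k-1)(1-r)^{k-2}K(r)\,\mathrm dr,\qquad K(r)=\sum_{\Delta,\Delta'}\ip{T_rf_\Delta}{f_{\Delta'}}^2 .
\end{equation}
Let $p_{\Delta\Delta'}$ be the probability that $\mu(a)\in\Delta$ and $\mu(a')\in\Delta'$ for a uniform pair with overlap $r$. Then
\begin{equation}\label{eq:trivial}
K(r)=\sum_{\Delta,\Delta'}\frac{p_{\Delta\Delta'}^2}{p_\Delta p_{\Delta'}}\le\sum_{\Delta,\Delta'}\frac{p_{\Delta\Delta'}}{p_\Delta}\le\ell^{2\nu}.
\end{equation}

For a bound independent of $\ell$ we use the decomposition $L^2(\CC P^{n-1})=\bigoplus_{j\ge0}H_j$ into spherical harmonics \cite{He}. The space $H_0\oplus\dots\oplus H_j$ consists of the polynomials of bidegree $(j,j)$ in $(a,\bar a)$. On $H_j$, the operator $T_r$ acts by the scalar
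\[
\gamma_j(r)=P_j^{(n-2,0)}(2r-1)/n_j,\qquad n_j=\binom{n+j-2}{j},
\]
where $P_j^{(n-2,0)}$ is the Jacobi polynomial. The polynomials of bidegree $(j,j)$ that are invariant under diagonal unitaries are the forms of degree $j$ in $|a_1|^2,\dots,|a_n|^2$. So the invariant part of $H_j$ has dimension $\binom{n+j-1}{j}-\binom{n+j-2}{j-1}=n_j$. The $f_\Delta$ are invariant and orthonormal. Comparison with the Hilbert--Schmidt norm of $T_r$ on invariant functions gives
\[
K(r)\le\sum_jn_j\gamma_j(r)^2 .
\]

Two successive steps with overlap $r$ produce the overlap $r'=|r+(1-r)z|^2$. Here $z$ is the inner product of two independent uniform unit vectors in $\CC^{n-1}$, with density $\frac{n-2}\pi(1-|z|^2)^{n-3}$ on the disc. Hence $\gamma_j(r)^2=\E\,\gamma_j(r')$. For $0<t<1$ and $\varrho^2=(1-t)^2+4t(1-r')$, Jacobi's generating function \cite[(4.4.5)]{Sz} gives
\[
\sum_jt^jn_j\gamma_j(r')=\frac{2^{n-2}}{\varrho\,(1-t+\varrho)^{n-2}}\le\tfrac12\big(t(1-r')\big)^{-\nu}.
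\]
Take expectations and let $t\uparrow1$. Since $1-r'=(1-r)(1-|z|^2+r|1-z|^2)$, we obtain
\begin{equation}\label{eq:K}
K(r)\le\frac{n-2}{n-3}\,(1-r)^{-\nu}g(r),\qquad g(r)=\widetilde\E\,(1+r/\chi)^{-\nu},\qquad\chi=\frac{1-|z|^2}{|1-z|^2}.
\end{equation}
Under $\widetilde\E$, the variable $z$ has density $\frac{\nu-1}\pi(1-|z|^2)^{\nu-2}$.

\smallskip\noindent\textsc{Step 2:} \emph{The variance of $\Xi$ is $O(1/n)$.}
The function $\chi$ is the Poisson kernel. On circles about $0$, the means of $\chi$ and $\chi^2$ are $1$ and $(1+|z|^2)/(1-|z|^2)$. So $\widetilde\E\chi=1$ and $\widetilde\E\chi^2=\nu/(\nu-2)$, and
\[
\int_0^\infty(1+2r)g(r)\,\mathrm dr=\frac{\widetilde\E\chi}{\nu-1}+\frac{2\,\widetilde\E\chi^2}{(\nu-1)(\nu-2)}=\frac1\nu+O(n^{-2}).
\]
If $|z|\le\frac12$, then $\chi\le3$, and $|z|>\frac12$ has probability $(3/4)^{\nu-1}$. Hence $g(r)\le3\,(6/7)^\nu$ for $r\ge\frac12$.

Put $\delta=1/(2\ell^2)$ and split \eqref{eq:second} at $\frac12$ and $1-\delta$. On the first two pieces use \eqref{eq:K} and $(1-r)^{k-2-\nu}\le(1-r)^{-1}$; on the first piece this is at most $1+2r$. On the last piece use \eqref{eq:trivial}. Since $\log\ell=O(n^3)$,
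\[
\E\,\Xi^2\le\Big(\nu+\frac12\Big)\frac{n-2}{n-3}\Big(\frac1\nu+O(n^{-2})+3\,(6/7)^\nu\log\frac1\delta\Big)+(\ell^2\delta)^\nu=1+O(1/n).
\]

\smallskip\noindent\textsc{Step 3:} \emph{Nondegenerate approximate solutions give exact ones.}
For a unit vector $h$, put $a=U_1h$ and $b=U_2h$. Define a real linear map $L_h:h^\perp\to\R^N$ by
\[
(L_h\xi)_j=\Re\big(\bar a_j(U_1\xi)_j-\bar b_j(U_2\xi)_j\big).
\]
Call $h$ \emph{good} if $L_h$ has a right inverse $L_h^-$ of norm at most $1/\beta$, and \emph{bad} otherwise. We have
\[
\mu(U_1(h+\xi))-\mu(U_2(h+\xi))=2L_h\xi+e(\xi),\qquad e(\xi)=\mu(a)-\mu(b)+\mu(U_1\xi)-\mu(U_2\xi).
\]
Suppose that $h$ is good and $\kappa(a,b)\ne0$. For $|\xi|\le\beta/2$ we then have $|e(\xi)|\le\sqrt n/\ell+2|\xi|^2\le\beta^2$. So $\xi\mapsto-\frac12L_h^-e(\xi)$ maps this ball into itself and has a fixed point by Brouwer's theorem. For this $\xi$, the nonzero vector $h+\xi$ solves \eqref{eq:moduli}.

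\smallskip\noindent\textsc{Step 4:} \emph{Bad vectors contribute little.}
Let $\Xi_{\rm bad}$ be the part of the integral $\Xi$ that comes from bad $h$. Fix $h$, and condition on $a$ and $U_2$; this fixes $\kappa(a,b)$. Assume first that $\min_j|a_j|^2\ge n^{-3}$. Multiplying $U_1$ by a diagonal unitary, we may suppose that all $a_j>0$. Identify $a^\perp$ with $\CC^N$ by means of a real orthonormal basis, and $h^\perp$ with $\CC^{k-1}$. Then
\[
L_h\xi=A_a\Re(U_1\xi)-L'\xi,\qquad \norm{L'}\le1,
\]
where $L'$ is fixed and $A_a$ sends a real vector $y\perp a$ to $(a_jy_j)_{j\le N}$. From $\sum_{j\le n}a_jy_j=0$ we get $\norm{A_a^{-1}}\le n^2$.

The restriction of $U_1$ to $h^\perp$ has the law of $WU^0$, with $W$ Haar distributed on $U(N)$ and $U^0$ any fixed isometry. Take $U^0e_j=(e_{2j-1}+ie_{2j})/\sqrt2$ for $2j\le N$, and $U^0e_{k-1}=e_N$ if $N$ is odd. In the latter case, restrict to vectors $\xi$ with real last entry. Then $\xi$ ranges over a real space of dimension $N$, on which $\xi\mapsto\Re(U^0\xi)$ has a determinant $\alpha$ with $|\alpha|\ge2^{-\nu}$. Put
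\[
\mathcal M(W)\xi=\Re(WU^0\xi)-A_a^{-1}L'\xi,\qquad f(W)=\det\mathcal M(W).
\]
The determinant is multilinear in the rows. So the average of $\varepsilon_1\cdots\varepsilon_Nf(\diag\varepsilon)$ over $\varepsilon\in\{\pm1\}^N$ equals $\alpha$, and $\max|f|\ge2^{-\nu}$.

Lemma~\ref{lem:small} with $t=e^{-2n}$ gives $|f(W)|\ge2^{-\nu}e^{-4n^3}$ outside an event of probability $2n^2e^{-n}$. Since $\norm{\mathcal M(W)}\le1+n^2$, the right inverse $\mathcal M(W)^{-1}A_a^{-1}$ of $L_h$ then has norm at most
\[
n^2(1+n^2)^N2^\nu e^{4n^3}\le1/\beta ,
\]
so $h$ is good. The excluded event $\min_j|a_j|^2<n^{-3}$ has probability at most $n(n-1)n^{-3}$. As $\E[\kappa(a,b)\mid a]=1$, we conclude that $\E\,\Xi_{\rm bad}\le1/n+2n^2e^{-n}$.

\smallskip
If \eqref{eq:moduli} has no nonzero solution, then $\Xi=\Xi_{\rm bad}$ by Step~3. The probability of this is at most
\[
\PP(\Xi\le\tfrac12)+\PP(\Xi_{\rm bad}\ge\tfrac12)\le4\operatorname{Var}\Xi+2\,\E\,\Xi_{\rm bad}=O(1/n).\qedhere
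\]
\end{proof}

\section{Genericity of controllability}\label{sec:contr}

We can now characterize generic controllability in terms of $d$ and $m$.

\begin{Theorem}\label{thm:contr}
Let $\K\in\{\R,\CC\}$, and fix $P,J,R,Q$ satisfying {\rm(A)}. Let $\Sigma$ be $\Sigma^H$ (with $R=0$), $\Sigma^{sdH}$ or $\Sigma^{dH}$. Then:
\begin{center}
\begin{tabular}{cllcl}
{\rm(i)}&$\mathcal S_{\text{approximately controllable}}$&is weakly generic in $\Sigma$&for all&$m\ge1$,\\[1ex]
{\rm(ii)}&$\mathcal S_{\text{null controllable}}$&is generic in $\Sigma$&$\iff$&$d\le2m$,\\[1ex]
{\rm(iii)}&$\mathcal S_{\text{exactly controllable}}$&is generic in $\Sigma$&$\iff$&$d\le2m$.
\end{tabular}
\end{center}
If $d>2m$, then $\Sigma$ contains a non-empty relatively open set of systems that are not null controllable, and one of systems that are exactly controllable.
\end{Theorem}

\begin{proof}
Invertibility of $S$ is generic. So (i) follows from Propositions~\ref{prop:sets}(b) and~\ref{prop:crit}(a).

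Let $\mathcal O$ be the set of pairs in $\Sigma$ with invertible $S$ that satisfy (F) and (I). It is relatively open and non-empty by Proposition~\ref{prop:sets}(a),(e). Its members are exactly controllable by Proposition~\ref{prop:crit}(b), and hence null controllable.

\smallskip\noindent Case $d\le2m$: The set $\mathcal O$ is conull by Proposition~\ref{prop:sets}(b),(c).

\smallskip\noindent Case $d>2m$: By Propositions~\ref{prop:sets}(d) and~\ref{prop:crit}(c), null controllability fails on a non-empty relatively open set, which has positive measure.
\end{proof}

For typical material parameters, the criterion involves the dimensions only.

\begin{Corollary}\label{cor:n}
Fix $P,J,R$ and a reference set as in Theorem~\ref{thm:contr}. If $n\le2m$, then exact controllability is generic for every $Q$ satisfying {\rm(A)}. If $n>2m$, then for almost every constant $Q>0$ not even null controllability is generic.
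\end{Corollary}

\begin{proof}
The first claim follows from $d\le n$. For the second, we show that $d=n$ for almost every constant $Q$. Replacing $Q=VV^*$ by $V\diag(t_j)V^*$ with $t_j>0$ multiplies $\lambda_j$ by $t_j$. So the discriminant of $PQ$ is a nonzero polynomial in $Q$. Off its zero set, $Q\mapsto(\tau_j)=(1/|\lambda_j|)$ is locally a submersion, by the same scaling. Each of the countably many rational relations between the $\tau_j$ therefore holds only on a null set.
\end{proof}

Equal travel times lower the threshold. For example, a homogeneous Timoshenko beam has $n=4$, but its speeds come in two opposite pairs, so $d\le2$. With a generic boundary interconnection, which in general couples the two ends, it is exactly controllable by one scalar input.

\section{Genericity of stabilizability}\label{sec:stab}

In the conservative class, exponential stabilizability has the same threshold as exact controllability.

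\begin{Theorem}\label{thm:stab}
Let $\K\in\{\R,\CC\}$ and $R=0$, and assume {\rm(A)}. Then:
\begin{center}
\begin{tabular}{cllcl}
{\rm(i)}&$\mathcal S_{\text{strongly stabilizable}}$&is weakly generic in $\Sigma^H$&for all&$m\ge1$,\\[1ex]
{\rm(ii)}&$\mathcal S_{\text{optimizable}}$&is generic in $\Sigma^H$&$\iff$&$d\le2m$,\\[1ex]
{\rm(iii)}&$\mathcal S_{\text{exponentially stabilizable}}$&is generic in $\Sigma^H$&$\iff$&$d\le2m$.
\end{tabular}
\end{center}
The positive statements are achieved by the feedback $u=-B^+Sw_\out$. In $\Sigma^{sdH}$ and $\Sigma^{dH}$, with any $R\ge0$, all three properties are generic for all $d$ and $m$.
\end{Theorem}

\begin{proof}
Statement (i) follows from Propositions~\ref{prop:sets}(b) and~\ref{prop:crit}(d).

\smallskip\noindent Case $d\le2m$: Proposition~\ref{prop:crit}(d) applies on the open conull set $\mathcal O$ from the proof of Theorem~\ref{thm:contr}.

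\smallskip\noindent Case $d>2m$: By Proposition~\ref{prop:sets}(d), condition (I) fails on a non-empty open subset of $\Sigma^H$. By \eqref{eq:sigma} it fails with $\sigma=0$. These systems are not optimizable by Proposition~\ref{prop:crit}(c).

\smallskip
The last claim follows from Proposition~\ref{prop:crit}(e).
\end{proof}

Finally, in high dimensions a single missing input makes almost the whole complex conservative class fail.

\begin{Theorem}\label{thm:random}
Let $\K=\CC$, $R=0$ and $d=n$, and assume {\rm(A)}. Let $S$ be Haar distributed on $U(n)$. Let $B$ be independent of $S$, with independent standard complex Gaussian entries.
\begin{enumerate}
\item[(i)] If $n\le2m$, then \eqref{eq:pH} is almost surely exactly controllable and exponentially stabilizable.
\item[(ii)] If $n>2m$, then with probability at least $1-c/n$ it is not optimizable, and hence neither null controllable nor exponentially stabilizable. The constant $c$ is absolute.
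\end{enumerate}
In both cases it is almost surely approximately controllable and strongly stabilizable.
\end{Theorem}

\begin{proof}
Everything except (ii) is contained in Theorems~\ref{thm:contr} and~\ref{thm:stab}. Let $n>2m$. Then $\dim\ker B^*\ge n-m\ge k=\lfloor n/2\rfloor+1$. Given $B$, choose a uniformly distributed isometry $U_1:\CC^k\to\ker B^*$, independently of $S$. The law of $B$ is unitarily invariant, so $U_1$ is uniformly distributed among all isometries into $\CC^n$. As $D$ is unitary, $U_2=D^{-1}S^*U_1$ is uniformly distributed and independent of $U_1$.

By Proposition~\ref{prop:random}, with probability at least $1-c/n$ some $h\ne0$ solves \eqref{eq:moduli}. Then $v=U_1h$ satisfies $B^*v=0$ and $zv=D^{-1}S^*v$ for a diagonal unitary $z$. Since $d=n$, every diagonal unitary lies in $\Omega$. So (I) fails with $\sigma=0$, and Proposition~\ref{prop:crit}(c) applies.
\end{proof}

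\section{Conclusion and outlook}\label{sec:outlook}

Under assumption (A), the finite-dimensional principle that one input is typically enough carries over to approximate controllability and strong stabilizability. Generic exact controllability requires exactly $\lceil d/2\rceil$ inputs, as does generic exponential stabilizability of conservative systems.

Three questions remain open. First, Theorems~\ref{thm:contr} and~\ref{thm:stab} hold over both fields, but we have proved Theorem~\ref{thm:random}(ii) only over $\CC$. The computation in Proposition~\ref{prop:random} relies on the transitive action of $U(n)$ on complex lines, which $O(n)$ lacks. Second, our genericity refers to all boundary interconnections. If $S$ has to respect a given network graph, the threshold should also depend on that graph. Third, in view of \cite{IKS}, it is natural to allow a singular matrix in front of $\partial_tx$ and to ask how the threshold depends on its rank.

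\end{document}
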